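# Sharp Error Bounds for Adaptive Sampling in the Matrix-Vector Product Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a matrix $A$ can be approximated from $t$ adaptive rounds of $\ell$ right and $\ell$ left matrix-vector products. Rathnashyam, Boullé, and Townsend proposed drawing the test vectors of each round from a Gaussian distribution adapted to the current approximation. We determine the worst-case Frobenius error of this method. For all $t\ge2$ and $\ell\ge9k$, the expected squared error is at most $1+\epsilon$ times that of the best rank-$k$ approximation, where

$$\epsilon=e^{25k/\ell}\,\frac{(2t-2)^{2t-2}}{(2t-1)^{4t-2}}\Big(\frac k\ell\Big)^{2t-1}.$$

The bound involves neither the dimensions of $A$ nor gaps between its singular values. It is attained up to a factor $1+O(k/\ell)$, uniformly in $t$. No algorithm with the same queries can reduce $\epsilon$ by more than a factor $e^2+O(k/\ell)$, whatever the rank of its output. Consequently, for small $\epsilon$, the query complexity with $t$ rounds is $\Theta(k\epsilon^{-1/(2t-1)})$.

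## 1 Introduction

When $A$ is the solution operator of a differential equation, each product with $A$ or $A^*$ requires a simulation or an experiment. It is then natural to work in rounds and let earlier answers guide later queries. This paper asks how much accuracy each additional round provides.

Write $\tau_k=\|A-A_k\|_{\mathrm F}^2$, where $A_k$ is a best rank-$k$ approximation. Rathnashyam, Boullé, and Townsend [11] draw $\ell=k+p$ Gaussian vectors per round and update the covariance matrix between rounds. They return $QQ^*A$, where $Q$ spans all the samples. Their Theorems 8 and 9 state bounds of the form

$$\|A-QQ^*A\|_{\mathrm F}^2\le(1+\epsilon)\tau_{tk}+\epsilon\sum_{i<t}(1+\epsilon)^{t-i}\tau_{ik},\tag{1}$$

with $\epsilon$ of order $k/p$ up to a logarithm. Their Theorems 10 and 11 compare the error with $\tau_{tk}$ at the cost of one factor per round. In none of these bounds does $\epsilon$ decrease with $t$, and drawing all $t\ell$ vectors at once already gives $(1+O(k/p))\tau_{tk}$ in expectation [6].

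We show that round $t$ in fact multiplies the worst-case excess over $\tau_k$ by a factor of order $(k/(t\ell))^2$, and that this rate is optimal.

**Main Contributions.**

1. We bound the relative excess error of adaptive sampling by $O\big(t^{-1}(k/((2t-1)\ell))^{2t-1}\big)$ for every matrix. The bound extends to any positive definite initial covariance (Theorem 3).
2. We show that the leading constant is sharp for every $t\ge2$ (Theorem 4).
3. We prove a lower bound for all $t$-round algorithms that matches up to an absolute constant. This determines the query complexity with $t$ rounds (Theorem 5, Corollaries 6 and 7).
4. We remove the sum in (1) and obtain a factor $1+3(k/\ell)^{2h-1}$ in front of $\tau_{tk}$, for $h$ up to order $\min\{t,\ell/k\}$ (Corollary 8).

## 2 Background and related works

Halko, Martinsson, and Tropp [6] proved that the randomized SVD (rSVD) with $\ell\ge k+2$ samples has expected squared error at most $(1+k/(\ell-k-1))\tau_k$. Epperly and Webber [5] showed that no distribution of test matrices improves this factor in large dimension. Our results are multi-round counterparts of these two theorems. Correlated test vectors are studied in [3, 10], and adaptive column sampling in [4, 9].

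The adaptive method turns out to generate the same subspace as randomized block Krylov iteration [12, 8], so our contribution is the analysis and not the algorithm. Musco and Musco [8] showed that $\tilde O(k/\sqrt\epsilon)$ products give a $(1+\epsilon)$-approximation of rank $k$. Bakshi, Clarkson, and Woodruff [1] reduced this to $\tilde O(k/\epsilon^{1/3})$ in the Frobenius norm. For outputs of rank $k$, that rate is optimal up to logarithms by Bakshi and Narayanan [2] and Zhang et al. [16].

As in [5, 6, 11], we do not truncate the output, and this is what permits a faster rate. Tropp and Webber [14] also analyze the untruncated iteration. Their gap-free spectral-norm bounds decay polynomially in $t$. We know of no published gap-free Frobenius guarantee, even without truncation, that improves on the exponent $1/3$. Ours gives $1/5$ with three rounds.

Several ideas in the proofs have precedents. Exploiting a heavy spectral tail when there is no gap is central to [1]. Lemma 9 is a block, determinantal relative of the superlinear convergence estimates for conjugate gradients [15]. The lower bound follows the strategy of Simchowitz, El Alaoui, and Recht [13], who track the overlap between the queries and a subspace planted in Gaussian noise.

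## 3 Adaptive Sampling

We work with real matrices in exact arithmetic.

**Definition 1.** *A $t$-round algorithm of width $\ell$ does the following in each round. It chooses at most $\ell$ vectors and receives their products with $A$. It then chooses at most $\ell$ vectors and receives their products with $A^*$. Each choice may be random and may depend on all earlier answers. The output is an arbitrary matrix $\widehat A$. The excess error of the algorithm is*

$$\sup_{A:\ \operatorname{rank}A>k}\ \frac{\mathbb E\|A-\widehat A\|_{\mathrm F}^2}{\tau_k}-1,$$

*where $A$ ranges over matrices of all sizes. We write $\epsilon^\star(k,\ell,t)$ for its infimum over all such algorithms.*

### 3.1 Algorithm

We use the projector form of the covariance update, given in [11, Eq. (2)].

**Algorithm 1** (Adaptive sampling)

**input:** $A\in\mathbb R^{m\times n}$, width $\ell$, number of rounds $t$, covariance $C^{(1)}=C\succ0$ (by default $C=I$)

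For $j=1,\dots,t$:

1. Draw $\Omega^{(j)}\in\mathbb R^{n\times\ell}$ with independent $\mathcal N(0,C^{(j)})$ columns.
2. Extend $Q$ to an orthonormal basis of the range of $A[\Omega^{(1)},\dots,\Omega^{(j)}]$.
3. Apply $A^*$ to the new columns of $Q$ and set $\widehat A=QQ^*A$.
4. Set $C^{(j+1)}=\widehat A^+\widehat A$.

**return:** $\widehat A$

**Cost.** The algorithm uses at most $2t\ell$ products. Step 4 only needs an orthonormal basis for the range of $A^*Q$, so for $C=I$ the remaining work is $O((m+n)t^2\ell^2)$.

**Covariance update.** Let $\mathcal K_j(M,Y)=\operatorname{range}[Y,MY,\dots,M^{j-1}Y]$. The update has the following elementary description.

**Proposition 2.** *Almost surely, Algorithm 1 ends with $\operatorname{range}(Q)=\mathcal K_t(AA^*,A\Omega^{(1)})$.*

## 4 Theoretical Analysis

We state the results for Algorithm 1 first and then turn to arbitrary algorithms. Proofs are in Appendix A.

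### 4.1 Notation

Let $A=\sum_i\sigma_iu_iv_i^*$ be an SVD, with $\lambda_i=\sigma_i^2$ decreasing, and let $V_k=[v_1,\dots,v_k]$. We write $P_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$, and $x_+=\max\{x,0\}$. Throughout, $k\ge1$, $t\ge2$, and

$$q=2t-1,\qquad d=2t-2,\qquad c_t=\frac{d^d}{q^{2q}}.$$

Thus $c_2=4/729$ and $c_t\sim e^{-1}q^{-q-1}$. For $C\succ0$, set

$$\tau_k(C)=\tfrac1k\operatorname{Tr}(V_k^*C^{-1}V_k)\,\|(A-A_k)C^{1/2}\|_{\mathrm F}^2,$$

so that $\tau_k(I)=\tau_k$.

### 4.2 Linear Algebra

Let $\Pi_r(X)=\prod_{j\le r}\sigma_j(X)^2$, where singular values beyond the rank are zero. We use three standard facts [7]. In them, $\Xi$ has $r$ orthonormal columns.

- **Horn's inequality:** $\Pi_r(XY)\le\Pi_r(X)\Pi_r(Y)$.
- **Interlacing:** if $H\succeq0$, then $\det(\Xi^*H\Xi)$ lies between the product of the $r$ smallest and the product of the $r$ largest eigenvalues of $H$.
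- **AM–GM:** $\Pi_r(X)\le(\|X\|_{\mathrm F}^2/r)^r$.

### 4.3 Analysis of Algorithm 1

**Theorem 3.** *Let $A\in\mathbb R^{m\times n}$, run Algorithm 1, and put $\Delta=\|A-QQ^*A\|_{\mathrm F}^2-\tau_k$.*

*(i) If $\ell\ge2k+2$, then*

$$\mathbb E\,\Delta_+\le\frac{\ell}{\ell-2k-1}\;c_t\Big(\frac{k}{\ell-2k+1}\Big)^{2t-1}\tau_k(C).$$

*(ii) If $\ell\ge9k$, then*

$$\mathbb E\,\Delta_+\le e^{25k/\ell}\,c_t\Big(\frac k\ell\Big)^{2t-1}\tau_k(C).$$

Since the theorem controls the positive part, Markov's inequality gives the same bounds on $\Delta$, divided by $\delta$, with probability at least $1-\delta$. Using $e^{25/9}<17$ and $c_tq^q\le4/27$, part (ii) with $C=I$ implies

$$\mathbb E\|A-QQ^*A\|_{\mathrm F}^2\le\Big(1+3\Big(\frac{k}{(2t-1)\ell}\Big)^{2t-1}\Big)\tau_k.\tag{2}$$

The proof uses the energy that $Q$ captures from $A-A_k$, which a comparison with a rank-$k$ projection discards. If this energy is large, it compensates for the part of $A_k$ that $Q$ misses. If it is small, then the tail has small trace on the Krylov space, and a matrix polynomial filters it out rapidly. Balancing the two effects gives $c_t$, which is the correct constant.

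**Theorem 4.** *For $\ell\ge k$ and $C=I$, the excess error of Algorithm 1 is at least*

$$\Big(1+\frac{k^2}{10\ell^2}\Big)^{-1}c_t\Big(\frac k\ell\Big)^{2t-1}.$$

### 4.4 General Adaptive Sampling

The next result covers every covariance update, as well as algorithms that use no Gaussian vectors.

**Theorem 5.** *Let $k\le\ell\le N\le2t\ell$ and $N\ge4k$. Every $t$-round algorithm of width $\ell$ that uses at most $N$ products in total has excess error at least*

$$\Big(1-\frac kN\Big)^4\,\frac N\ell\,\frac{d^d}{(q+1)^{q+1}}\Big(\frac kN\Big)^{q}.$$

**Corollary 6.** *For all $t\ge2$ and $\ell\ge9k$,*

$$e^{-2}\,c_t\Big(\frac k\ell\Big)^{2t-1}\le\epsilon^\star(k,\ell,t)\le e^{25k/\ell}\,c_t\Big(\frac k\ell\Big)^{2t-1}.$$

**Corollary 7.** *Let $0<\epsilon\le(20t)^{-q}$. Let $N^\star$ be the least total number of products with which a $t$-round algorithm of any width achieves excess error at most $\epsilon$. Then*

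$$(10t)^{-2/q}\,k\epsilon^{-1/q}\le N^\star\le(1+1/q)\,3^{1/q}\,k\epsilon^{-1/q}+2t.$$

*In particular, $N^\star=\Theta(k\epsilon^{-1/(2t-1)})$ with absolute constants.*

### 4.5 Comparison with rank $tk$

Algorithm 1 cannot compete with $A_{tk}$ on every input once $tk>\ell$. If $A$ is an orthogonal projector of rank $tk$, Proposition 2 shows that $Q$ stops growing after one round. The error is then positive although $\tau_{tk}=0$. A bound of the type in [11, Theorems 10 and 11] therefore needs a further hypothesis or a different update. It suffices to update less often.

**Corollary 8.** *Let $2\le h\le t$ and $\ell\ge9(2h-1)k$. Run Algorithm 1 with $C=I$, but update the covariance only after every $\lfloor t/h\rfloor$ rounds. Then, for every $A$,*

$$\mathbb E\|A-QQ^*A\|_{\mathrm F}^2\le\big(1+3(k/\ell)^{2h-1}\big)\,\|A-A_{tk}\|_{\mathrm F}^2.$$

## 5 Numerical illustration

The table evaluates the formulas for the worst-case excess error at $\ell=25k$. No experiments were run. The rSVD column uses the same total of $t\ell$ samples, with $k$ large.

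| $t$ | rSVD [5, 6] | Algorithm 1, at most | Any algorithm, at least |
|---|---|---|---|
| 2 | $2.0\times10^{-2}$ | $9.6\times10^{-7}$ | $4.7\times10^{-8}$ |
| 3 | $1.4\times10^{-2}$ | $7.3\times10^{-12}$ | $3.6\times10^{-13}$ |
| 4 | $1.0\times10^{-2}$ | $3.1\times10^{-17}$ | $1.5\times10^{-18}$ |

## 6 Conclusions

For $\ell\ge9k$, the projector covariance update has worst-case excess error $(1+O(k/\ell))\,c_t(k/\ell)^{2t-1}$, and it is minimax optimal up to an absolute constant. We have not closed the remaining factor $e^2$ in Corollary 6. Our upper bounds do not address widths $\ell<2k+2$ or the spectral norm.

## References

[1] A. Bakshi, K. L. Clarkson, and D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. *STOC*, 2022.

[2] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.

[3] N. Boullé and A. Townsend. A generalization of the randomized singular value decomposition. *ICLR*, 2022.

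[4] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, 2:225–247, 2006.

[5] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[6] N. Halko, P. G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.*, 53:217–288, 2011.

[7] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[8] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.

[9] S. Paul, M. Magdon-Ismail, and P. Drineas. Column selection via adaptive sampling. *NeurIPS*, 2015.

[10] D. Persson, N. Boullé, and D. Kressner. Randomized Nyström approximation of non-negative self-adjoint operators. arXiv:2404.00960, 2024.

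[11] A. Rathnashyam, N. Boullé, and A. Townsend. Adaptive sampling for low-rank matrix approximation in the matrix-vector product model. Preprint.

[12] V. Rokhlin, A. Szlam, and M. Tygert. A randomized algorithm for principal component analysis. *SIAM J. Matrix Anal. Appl.*, 31:1100–1124, 2010.

[13] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[14] J. A. Tropp and R. J. Webber. Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications. arXiv:2306.12418, 2023.

[15] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 17:14–17, 1980.

[16] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## A Proofs

Write $M=AA^*$, $\Omega=\Omega^{(1)}$, and $Y=A\Omega$.

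### A.1 Proof of Proposition 2

Suppose that $\operatorname{range}(Q)=\mathcal K_j:=\mathcal K_j(M,Y)$ after round $j$, which holds for $j=1$. Then $C^{(j+1)}$ is the projector onto $A^*\mathcal K_j$. The columns of $A\Omega^{(j+1)}$ are therefore independent Gaussian vectors with support $M\mathcal K_j$. We have $\mathcal K_{j+1}=\mathcal K_j+M\mathcal K_j$, and the quotient $\mathcal K_{j+1}/\mathcal K_j$ has dimension at most $\ell$. The $\ell$ columns are nondegenerate Gaussians in this quotient, so they span it almost surely. ∎

### A.2 A matrix polynomial filter

**Lemma 9.** *Let $0\preceq S\preceq\mu I$, $s=\operatorname{Tr}S$, and $\lambda>\mu$, and let $X$ have $\ell$ columns. There are $R_0,\dots,R_{t-1}\in\mathbb R^{\ell\times\ell}$ with $\sum_j\lambda^jR_j=I$ such that $Z=\sum_jS^jXR_j$ satisfies, for every $1\le r\le\ell$,*

$$\Pi_r(Z)^{1/r}\le\frac{\|X\|_{\mathrm F}^2}{r}\Big(\frac{s}{dr}\Big)^d\min\Big\{(\lambda-\mu)^{-d},\ \lambda^{-d}\det(I-S/\lambda)^{-2/r}\Big\}.$$

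**Proof.** In this proof, $\mathcal K_j=\mathcal K_j(S,X)$ and $\mathcal K_0=\{0\}$. Let $U_j$ be an orthonormal basis of $\mathcal K_j\ominus\mathcal K_{j-1}$. Put $U=[U_1,\dots,U_{t-1}]$, $F=U^*(\lambda I-S)U$, and

$$Z=X-(\lambda I-S)UF^{-1}U^*X.$$

We can write $UF^{-1}U^*X=\sum_{j\le t-2}S^jXC_j$ for some matrices $C_j$. Thus $Z$ has the required form, with $\sum_jx^jR_j=I-(\lambda-x)\sum_jx^jC_j$. If $U_t$ is empty, then $\mathcal K_{t-1}$ is invariant under $S$ and $Z=0$. Assume otherwise.

Let $B_0=U_1^*X$ and $B_j=U_{j+1}^*SU_j$. The matrix $F$ is block tridiagonal with subdiagonal blocks $-B_j$, and

$$(\lambda I-S)U=UF-[0,\dots,0,U_tB_{t-1}].$$

Block Gaussian elimination on $F$, with pivots $D_1,\dots,D_{t-1}$, gives

$$Z=U_t\,B_{t-1}D_{t-1}^{-1}\cdots B_1D_1^{-1}\,B_0.\tag{3}$$

*The pivots.* Each $D_j^{-1}$ is a diagonal block of the inverse of a leading principal submatrix of $F$. Hence $\lambda^{-1}I\preceq D_j^{-1}\preceq(\lambda-\mu)^{-1}I$, and

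$$\Pi_r(D_j^{-1})\le\min\{(\lambda-\mu)^{-2r},\ \lambda^{-2r}\det(D_j/\lambda)^{-2}\}.$$

By interlacing, $\prod_j\det(D_j/\lambda)=\det(F/\lambda)\ge\det(I-S/\lambda)$.

*The off-diagonal blocks.* Let $O_j$ be an orthonormal basis of $S^{1/2}\mathcal K_j\ominus S^{1/2}\mathcal K_{j-1}$. The columns of $S^{1/2}U_j$ lie in $S^{1/2}\mathcal K_j$. Those of $S^{1/2}U_{j+1}$ are orthogonal to $S^{1/2}\mathcal K_{j-1}$, because $S\mathcal K_{j-1}\subseteq\mathcal K_j$. Therefore

$$B_j=(O_j^*S^{1/2}U_{j+1})^*(O_j^*S^{1/2}U_j),\qquad1\le j\le t-1.$$

These $d$ factors come from distinct blocks of $[O_1,\dots,O_{t-1}]^*S^{1/2}[U_1,\dots,U_t]$. Their squared Frobenius norms thus sum to at most $s$. Horn's inequality and AM–GM on $dr$ numbers give

$$\prod_{j=1}^{t-1}\Pi_r(B_j)\le\Big(\frac s{dr}\Big)^{dr}.$$

Finally, $\Pi_r(B_0)\le(\|X\|_{\mathrm F}^2/r)^r$. Applying Horn's inequality to (3) proves the lemma. ∎

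### A.3 Proof of Theorem 3

If $\operatorname{rank}A\le k$, the first round recovers $A$ almost surely. Assume $\operatorname{rank}A>k$.

Let $\mathcal K=\mathcal K_t(M,Y)$, $P=P_{\mathcal K}$, $P_k=\sum_{i\le k}u_iu_i^*$, and $P_\perp=I-P_k$. Define

$$Y_\perp=(A-A_k)\Omega,\qquad y_i=\|Pu_i\|^2,\qquad y=\sum_{i\le k}y_i,\qquad\Gamma=\|P(A-A_k)\|_{\mathrm F}^2.$$

The row spaces of $A_k$ and $A-A_k$ are orthogonal, so Proposition 2 gives

$$\Delta=\sum_{i\le k}\lambda_i(1-y_i)-\Gamma.\tag{4}$$

Let $T$ be the compression of $M$ to $\mathcal K_\perp:=P_\perp\mathcal K=\mathcal K_t(M,Y_\perp)$. A *splitting at level* $\mu\ge0$ divides an orthonormal eigenbasis of $T$ into $a$ *large* vectors, with eigenvalues at least $\mu$, and *small* vectors, with eigenvalues at most $\mu$. Let $\mathcal S$ be the span of the small vectors, $S=T|_{\mathcal S}$, and $s=\operatorname{Tr}S$.

**Lemma 10.** *Every splitting satisfies $\Gamma\ge s+\mu(a-y)$.*

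**Proof.** Regard $R=P_\perp PP_\perp$ as an operator on $\mathcal K_\perp$. Then $0\preceq R\preceq I$ and $\Gamma=\operatorname{Tr}(RT)$. Also $\operatorname{Tr}R=\dim\mathcal K-y\ge\dim\mathcal K_\perp-y$, so $\operatorname{Tr}(I-R)\le y$. Let $T_\mu$ be obtained from $T$ by replacing the large eigenvalues with $\mu$. Then

$$\Gamma\ge\operatorname{Tr}(RT_\mu)=s+\mu a-\operatorname{Tr}((I-R)T_\mu)\ge s+\mu a-\mu y.\qquad∎$$

For an $\ell\times\ell$ matrix $H\succeq0$ with eigenvalues $\eta_1\le\dots\le\eta_\ell$, define

$$\psi(H)=\min_{3\le r\le\ell}\frac{(\eta_1\cdots\eta_r)^{1/r}}{r-2}.$$

The next lemma contains all the probability needed for the upper bound.

**Lemma 11.** *There are random matrices $H_i\succeq0$ and random variables $\xi_i\ge0$, for $i\le k$, with the following properties.*

*(a) Almost surely, $\lambda_i(1-y_i)=y_i\,\xi_i\,\psi(H_i)$.*

*(b) $\sum_{i\le k}\mathbb E\big[\xi_i\|Y_\perp\|_{\mathrm F}^2\big]\le k\ell\,\tau_k(C)$.*

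*(c) If $\sum_{j<t}\lambda_i^jR_j=I$ and $W=\sum_{j<t}M^jYR_j$, then $H_i\preceq W^*(I-u_iu_i^*)W$.*

**Proof.** Complete the $v_j$ to an orthonormal basis of $\mathbb R^n$ and let $g_j=\Omega^*v_j$. For a polynomial $f(x)=\sum_{j<t}x^jf_j$ with $f_j\in\mathbb R^\ell$, put $w(f)=\sum_jM^jYf_j$. These vectors make up $\mathcal K$, and $u_i^*w(f)=\sigma_ig_i^*f(\lambda_i)$. Define the quadratic form

$$x^*H_ix=\min\big\{\|(I-u_iu_i^*)w(f)\|^2:\ f(\lambda_i)=x\big\}.$$

Taking $f_j=R_jx$ proves (c).

Both $H_i$ and $Y_\perp$ are functions of $(g_j)_{j\ne i}$. Given these vectors, $g_i$ is Gaussian with covariance $(v_i^*C^{-1}v_i)^{-1}I$. Moreover,

$$1-y_i=\operatorname{dist}(u_i,\mathcal K)^2=\min_x\big[(1-\sigma_ig_i^*x)^2+x^*H_ix\big].$$

If $H_i$ is singular, then $g_i$ is almost surely not orthogonal to its kernel. In that case $y_i=1$, and we set $\xi_i=0$. Otherwise the minimum equals $(1+\lambda_ig_i^*H_i^{-1}g_i)^{-1}$, and we set $\xi_i=(\psi(H_i)\,g_i^*H_i^{-1}g_i)^{-1}$. This proves (a).

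Lemma 12 gives $\mathbb E[\xi_i\mid(g_j)_{j\ne i}]\le v_i^*C^{-1}v_i$. Since $\mathbb E\|Y_\perp\|_{\mathrm F}^2=\ell\|(A-A_k)C^{1/2}\|_{\mathrm F}^2$, part (b) follows. ∎

We now bound $\Delta$ for each fixed $\Omega$, so all choices below may depend on $\Omega$.

Given a splitting and an index $i\le k$ with $\lambda_i>\mu$, apply Lemma 9 to $S$, $X=P_{\mathcal S}Y_\perp$, and $\lambda_i$. Put $W=\sum_jM^jYR_j$, whose columns lie in $\mathcal K$. Since $M^jY_\perp=T^jY_\perp$ for $j<t$, we have $P_{\mathcal S}W=Z$. By Lemma 11(c) and interlacing, every $\Xi\in\mathbb R^{\ell\times r}$ with $r\ge3$ orthonormal columns satisfies

$$(r-2)\,\psi(H_i)\le\det\big(\Xi^*W^*(I-u_iu_i^*)W\Xi\big)^{1/r}.\tag{5}$$

We also use $z^d(1-z)\le d^d/q^q$ on $[0,1]$, and its consequence for $x,w,b\ge0$:

$$x^q\le bw^d\quad\Longrightarrow\quad x-w\le b\,d^d/q^q.\tag{6}$$

Indeed, if $x>w$ and $z=w/x$, then $x-w=x(1-z)\le bz^d(1-z)$.

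**Proof of part (i).** Declare the top $\min\{k,\dim\mathcal K_\perp\}$ eigenvectors of $T$ large. Let $\mu$ be the next eigenvalue, or $0$ if there is none. Then $\mu a=\mu k$, so (4) and Lemma 10 give

$$\Delta\le\sum_{i\le k}\Big(x_i-\frac sk\Big),\qquad x_i=(\lambda_i-\mu)(1-y_i).$$

Terms with $\lambda_i\le\mu$ are nonpositive. For the others, let $r=\ell-2k+1$. Choose $\Xi$ so that $W\Xi$ is orthogonal to the large vectors and to every $u_j$ with $j\le k$, $j\ne i$. This imposes at most $2k-1$ linear conditions and ensures $(I-u_iu_i^*)W\Xi=Z\Xi$. By (5), Lemma 9, and Lemma 11(a),

$$x_i^q\le y_i(1-y_i)^d\,\frac{\xi_i\|Y_\perp\|_{\mathrm F}^2}{r(r-2)}\Big(\frac k{dr}\Big)^d\Big(\frac sk\Big)^d.$$

Using $y_i(1-y_i)^d\le d^d/q^q$ and (6), we obtain

$$x_i-\frac sk\le c_t\Big(\frac kr\Big)^d\frac{\xi_i\|Y_\perp\|_{\mathrm F}^2}{r(r-2)}.$$

The right side is nonnegative. Summing over $i$ and applying Lemma 11(b) proves (i).

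**Proof of part (ii).** Part (i) discards $2k-1$ directions, which costs a factor in every round. We now discard only as many directions as the captured energy pays for.

Put $\theta=k/\ell\le1/9$. We repeatedly use

$$(1-x)^{-1}\le e^{3x/2}\qquad(0\le x\le5/9).\tag{7}$$

*Step 1: parameters.* Fix $\gamma>\Gamma$ and take a splitting at level $\mu=3\gamma/\ell$. Lemma 10 gives

$$0\le s\le\frac\gamma\ell(\ell+3y-3a),$$

so $a\le\ell/3+y$.

The matrix $J=PP_kP$ has trace $y$ and rank at most $k$. The number $a'$ of its eigenvalues above $1/2$ is therefore at most $\min\{k,2y\}$. Set

$$\ell'=\ell-a',\qquad r=\ell'-a,\qquad L=(\ell+3y)/\ell'.$$

Then $r\ge2\ell/3-2k\ge4\ell/9\ge4$, and

$$L\le\frac{\ell+3k}{\ell-k}\le\frac32,\qquad L\le\frac{\ell+3y}{\ell-2y}\le\frac1{1-5y/\ell}.\tag{8}$$

Since $\ell+3y-3a=L\ell'-3a\le L(\ell'-2a)\le Lr^2/\ell'$, we get

$$\frac sr\le\frac{\gamma L}{\ell}\cdot\frac r{\ell'}.\tag{9}$$

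*Step 2: a bound on $\psi(H_i)$.* Suppose $\lambda_i>\gamma/k$, so that $\mu/\lambda_i\le1/3$. Choose $\Xi\in\mathbb R^{\ell\times r}$ so that $W\Xi$ is orthogonal to the $a$ large vectors and to the $a'$ leading eigenvectors of $J$. Then $P_\perp W\Xi=Z\Xi$. As $PW=W$, this gives

$$(Z\Xi)^*(Z\Xi)=(W\Xi)^*(I-J)(W\Xi).$$

The remaining eigenvalues $\eta$ of $J$ lie in $[0,1/2]$, where $1-\eta\ge4^{-\eta}$, and they sum to at most $y$. Interlacing on the span of their eigenvectors yields

$$\det(\Xi^*W^*W\Xi)\le4^y\det(\Xi^*Z^*Z\Xi)\le4^y\,\Pi_r(Z).$$

Combine this with (5), Lemma 9, (9), and $(r/\ell')^d\le(r/\ell')^2$:

$$\psi(H_i)\le\Big[4^{y/r}\cdot\frac r{r-2}\cdot\Big(\frac\ell{\ell'}\Big)^2\cdot\det(I-S/\lambda_i)^{-2/r}\Big]\frac{\|Y_\perp\|_{\mathrm F}^2}{\ell^2}\Big(\frac{\gamma L}{d\ell\lambda_i}\Big)^d.$$

By $r\ge4\ell/9$ and (7), the first three factors in the bracket are at most $e^{3.2\theta}$, $e^{6.75\theta}$, and $e^{3\theta}$. By (7)–(9), the fourth is at most $e^{3s/(r\lambda_i)}\le e^{4.5\theta}$. The bracket is thus at most $e^{17.5\theta}$.

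*Step 3: sharing $\gamma$ among the indices.* Define

$$\omega_i=\frac{1-5\theta y_i}{k-5\theta y},\qquad z_i=\frac{1-y_i}{1-5\theta y_i}\in[0,1],\qquad x_i=\lambda_i(1-y_i).$$

The $\omega_i$ sum to one, and $\omega_i\ge(1-y_i)/k$. Hence $x_i-\omega_i\gamma\le0$ whenever $\lambda_i\le\gamma/k$.

For the other indices, (8) gives $L\le k\omega_i/(1-5\theta y_i)$. Step 2 and Lemma 11(a) then give

$$x_i^q\le e^{17.5\theta}\,\frac{\xi_i\|Y_\perp\|_{\mathrm F}^2}{\ell^2}\Big(\frac\theta d\Big)^d\,y_iz_i^d\,(\omega_i\gamma)^d.$$

Since $1-z_i\ge(1-5\theta)y_i$, inequality (7) gives $y_iz_i^d\le e^{7.5\theta}d^d/q^q$. By (6), every $i\le k$ therefore satisfies

$$x_i-\omega_i\gamma\le e^{25\theta}c_t\,\theta^d\,\frac{\xi_i\|Y_\perp\|_{\mathrm F}^2}{\ell^2}.$$

The right side is nonnegative and does not depend on $\gamma$. Sum over $i$, let $\gamma\downarrow\Gamma$, and use (4). Lemma 11(b) gives $\mathbb E\Delta_+\le e^{25\theta}c_t\theta^{d+1}\tau_k(C)$. ∎

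### A.4 Proof of Theorem 4

Fix $0<\eta<1$. Let $J$ be the $t\times t$ tridiagonal matrix with off-diagonal entries $1$ and diagonal $(1,2,\dots,2,1+\eta)$. It is positive definite, and its eigenvalues $0<x_1<\dots<x_t\le4$ sum to $d+\eta$. Let $w_j>0$ be the squared first components of its unit eigenvectors, so that $\sum_jw_j=1$.

The orthonormal polynomials $p_0,\dots,p_{t-1}$ of the measure $\sum_jw_j\delta_{x_j}$ are the characteristic polynomials of the leading principal submatrices of $J$. Thus $0<p_j(\lambda)\le\lambda^j$ for $\lambda>4$. If $L_j$ are the Lagrange polynomials for the nodes $x_j$, then the $L_j/\sqrt{w_j}$ form another orthonormal basis. Hence

$$\sum_j\frac{L_j(\lambda)^2}{w_j}=\sum_{j<t}p_j(\lambda)^2\le\frac{\lambda^d}{1-\lambda^{-2}}.\tag{10}$$

Set

$$\lambda=\frac{q^2\ell}{dk}\ge\frac{9\ell}{2k},\qquad\tau=\frac{d\ell\lambda^q}{1-\lambda^{-2}},\qquad n_j=\lceil\tau w_j/x_j\rceil+\ell+1.$$

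Let $A$ be diagonal, with $k$ entries $\sqrt\lambda$ and $n_j$ entries $\sqrt{x_j}$ for each $j$. Then $\tau_k\le\tau+3\ell(d+\eta)$.

We use the notation of Section A.3. Let $G_j$ be the $n_j\times\ell$ block of $\Omega$ corresponding to $x_j$. Since $\mathcal K_\perp\subseteq\bigoplus_j\operatorname{range}(G_j)$, we have $\Gamma\le\operatorname{Tr}T\le\ell(d+\eta)$.

For a vector polynomial $f$ of degree less than $t$,

$$u_i^*w(f)=\sqrt\lambda\sum_jL_j(\lambda)\,g_i^*f(x_j),\qquad\|P_\perp w(f)\|^2=\sum_jx_j\|G_jf(x_j)\|^2.$$

Cauchy–Schwarz gives $(u_i^*w(f))^2\le\phi_i\|P_\perp w(f)\|^2$, where

$$\phi_i=\lambda\sum_jL_j(\lambda)^2\,g_i^*(x_jG_j^*G_j)^{-1}g_i.$$

It follows that $1-y_i\ge1/(1+\phi_i)$. By (10) and (13), $\mathbb E\phi_i\le1/d$. Jensen's inequality then gives $\mathbb E(1-y_i)\ge d/q$, and (4) yields

$$\mathbb E\Delta\ge k\lambda d/q-\ell(d+\eta)=\ell(1-\eta).$$

Letting $\eta\downarrow0$, the excess error is at least

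$$\frac{\ell}{\tau+3\ell d}=\frac{(d\lambda^q)^{-1}}{(1-\lambda^{-2})^{-1}+3\lambda^{-q}}\ge\frac{c_t(k/\ell)^q}{1+2\lambda^{-2}}.$$

Finally, $2\lambda^{-2}\le k^2/(10\ell^2)$. ∎

### A.5 Proof of Theorem 5

Set

$$\lambda=\frac{(q+1)N}{dk}\ge4,\qquad D=N+k+\ell+1,\qquad n=\Big\lceil(q+1)\Big(\frac{\ell\lambda^q}{(1-1/\lambda)^3}+D\Big)\Big\rceil.$$

Draw

$$A=\sqrt\lambda\,UV^*+G\in\mathbb R^{n\times n},\tag{11}$$

where $U,V$ are Haar distributed $n\times k$ matrices with orthonormal columns, $G$ has independent $\mathcal N(0,1/n)$ entries, and all three are independent. Then $\mathbb E\tau_k\le\mathbb E\|G\|_{\mathrm F}^2=n$.

By conditioning on its random seed, we may assume that the algorithm is deterministic. By linearity, we may assume that its queries on each side are orthonormal.

Let $\mathcal R$ be the span of the right queries and of the answers to left queries. Let $\mathcal L$ be the span of the left queries and of the answers to right queries. Both spaces grow over time and have dimension at most $N$. We call $\mathbb E\|P_{\mathcal R}V\|_{\mathrm F}^2$ and $\mathbb E\|P_{\mathcal L}U\|_{\mathrm F}^2$ the right and left *overlaps*. Put $\kappa=n/(n-D)$ and $\zeta=\kappa k\ell/n$.

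*Step 1: effect of a query.* Let $x\perp\mathcal R$ be a unit vector determined by the past answers. By Lemma 13(b), the conditional expectation of $\|V^*x\|^2$ is at most $k/(n-N)$. Adding a block of right queries to $\mathcal R$ therefore increases the right overlap by at most $\zeta$. The same holds on the left.

*Step 2: effect of an answer.* Let $X$ be a block of right queries. Condition on $U$, $V$, and the past answers. The answer enlarges $\mathcal L$ by the range of $W=(I-P_{\mathcal L})AX$.

Split $\mathcal L^\perp$ into $\operatorname{range}((I-P_{\mathcal L})U)$ and its orthogonal complement, and let $W_1,W_2$ be the corresponding row blocks of $W$. By Lemma 13(a), they are independent. The block $W_2$ has independent $\mathcal N(0,1/n)$ entries and at least $n-N-k$ rows, while

$$\mathbb E\|W_1\|_{\mathrm F}^2\le\lambda\|V^*X\|_{\mathrm F}^2+k\ell/n.$$

The increase in $\|P_{\mathcal L}U\|_{\mathrm F}^2$ is at most

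$$\operatorname{Tr}\big(W_1(W^*W)^{-1}W_1^*\big)\le\operatorname{Tr}\big(W_1(W_2^*W_2)^{-1}W_1^*\big).$$

By (13), the left overlap increases by at most $\kappa\lambda\,\mathbb E\|V^*X\|_{\mathrm F}^2+\zeta$. The symmetric statement holds for left queries.

*Step 3: the recursion.* Number the query blocks $1,\dots,2t$, alternating right and left. Let $e_j$ be the overlap on the side of block $j$, just after that block is added.

The quantity $e_{j+1}$ is a sum of $j+1$ increments. They come from the query blocks $j+1,j-1,\dots$ and from the answers to blocks $j,j-2,\dots$. The latter blocks are mutually orthogonal and lie in the space that defines $e_j$. Hence

$$e_1\le\zeta,\qquad e_{j+1}\le\kappa\lambda e_j+(j+1)\zeta.$$

It follows that $e_j\le\zeta(\kappa\lambda)^{j-1}(1-1/\lambda)^{-2}$. Bernoulli's inequality gives $n\kappa^{-(q+1)}\ge n-(q+1)D$. By the choice of $n$,

$$e_q+e_{q+1}\le\frac{k\ell\lambda^q\kappa^{q+1}}{n(1-1/\lambda)^3}\le\frac k{q+1}.\tag{12}$$

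*Step 4: the error.* At termination, let $P_1$ and $P_2$ project onto the spans of the left and right queries, respectively. By Lemma 13(a), the block $(I-P_1)G(I-P_2)$ is centered given $U$, $V$, and the answers. Its expected squared Frobenius norm is at least $n-N$. Since $\operatorname{range}(P_1)\subseteq\mathcal L$,

$$\mathbb E\|A-\widehat A\|_{\mathrm F}^2\ge n-N+\mathbb E\|(I-P_{\mathcal L})(\sqrt\lambda\,UV^*-\widehat A)(I-P_2)\|_{\mathrm F}^2.$$

Lemma 13(b), applied with $O_1=2P_{\mathcal L}-I$ and $O_2=I$, shows that $(I-P_{\mathcal L})UV^*$ is centered given the answers. The last term is therefore at least

$$\lambda\,\mathbb E\operatorname{Tr}\big[(I-U^*P_{\mathcal L}U)(I-V^*P_2V)\big]\ge\lambda(k-e_{q+1}-e_q).$$

Here we used that the final answer enlarges only $\mathcal R$. By (12),

$$\mathbb E\|A-\widehat A\|_{\mathrm F}^2\ge n-N+\frac{\lambda kq}{q+1}=n+\frac Nd.$$

As $\mathbb E\tau_k\le n$, the excess error is at least $N/(dn)$.

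Finally, $D\le(q+4)\ell$, and $(q+5)\lambda^{-q}\le1/\lambda$ for $\lambda\ge4$ and $q\ge3$. Thus

$$n\le(q+1)\ell\lambda^q\big[(1-1/\lambda)^{-3}+1/\lambda\big]\le(q+1)\ell\lambda^q(1-k/N)^{-4}.$$

Substituting this bound and the value of $\lambda$ into $N/(dn)$ proves the theorem. ∎

### A.6 Proofs of the corollaries

**Proof of Corollary 6.** The upper bound is Theorem 3(ii). Theorem 5 with $N=(q+1)\ell$ gives the lower bound

$$(1-k/N)^4(1+1/q)^{-2q}\,c_t(k/\ell)^q.$$

For $\ell\ge9k$ and $q\ge3$, we have $(1-k/N)^4\ge e^{-4/(9q)}$ and $2q\log(1+1/q)\le2-7/(9q)$. The prefactor is thus at least $e^{-2}$. ∎

**Proof of Corollary 7.** For the upper bound, use (2) with $\ell=\lceil(k/q)(3/\epsilon)^{1/q}\rceil\ge9k$. For the lower bound, apply Theorem 5 with $\ell=N=\max\{N^\star,4k\}$. Since $(d/(q+1))^d\ge e^{-2}$, it gives $\epsilon\ge(10t)^{-2}(k/N)^q$. Hence $N\ge(10t)^{-2/q}k\epsilon^{-1/q}$. This exceeds $4k$ by the assumption on $\epsilon$, so $N=N^\star$. ∎

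**Proof of Corollary 8.** Let $g=\lfloor t/h\rfloor$. The first $gh$ rounds perform Algorithm 1 with $h$ rounds and width $g\ell$, and later rounds cannot increase the error. Since $t\le gh+h-1\le(2h-1)g$, we have $g\ell\ge9tk$ and $tk/((2h-1)g\ell)\le k/\ell$. Apply (2) with target rank $tk$. ∎

## B Probability Theory

We use the inverse Wishart mean [6, Appendix A]. If $G$ is an $n\times\ell$ standard Gaussian matrix and $n\ge\ell+2$, then

$$\mathbb E(G^*G)^{-1}=\frac{I}{n-\ell-1}.\tag{13}$$

**Lemma 12.** *Let $H\succ0$ be $\ell\times\ell$ with $\ell\ge3$, and let $g\sim\mathcal N(b,\sigma^2I)$ with arbitrary mean $b$. Then $\mathbb E(g^*H^{-1}g)^{-1}\le\psi(H)/\sigma^2$.*

**Proof.** Fix $3\le r\le\ell$, and let $\bar\eta$ be the geometric mean of the $r$ smallest eigenvalues $\eta_j$ of $H$. A scalar Gaussian $z$ with variance $\sigma^2$ and any mean satisfies $\mathbb Ee^{-xz^2}\le(1+2x\sigma^2)^{-1/2}$ for $x\ge0$. By convexity of $u\mapsto\log(1+e^u)$,

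$$\mathbb Ee^{-xg^*H^{-1}g}\le\prod_{j\le r}(1+2x\sigma^2/\eta_j)^{-1/2}\le(1+2x\sigma^2/\bar\eta)^{-r/2}.$$

Integrating over $x\ge0$ gives the bound $\bar\eta/(\sigma^2(r-2))$. Minimize over $r$. ∎

**Lemma 13.** *Run a deterministic algorithm on the matrix (11), and consider a moment at which all its queries have been answered. Define $\mathcal L,\mathcal R,P_1,P_2$ at that moment as in Section A.5.*

*(a) Given $U$, $V$, and the answers, $(I-P_1)G(I-P_2)$ has the law of $(I-P_1)G'(I-P_2)$, where $G'$ is an independent copy of $G$.*

*(b) Given the answers, the law of $(U,V)$ is invariant under $(U,V)\mapsto(O_1U,O_2V)$ for all orthogonal $O_1,O_2$ that fix $\mathcal L$ and $\mathcal R$ pointwise, respectively.*

**Proof.** A unit right query $x$, orthogonal to the earlier right queries, newly reveals the inner products $\langle A,wx^*\rangle$. Here $w$ runs over an orthonormal basis of the complement of the earlier left queries. Left queries are symmetric. The algorithm therefore observes $A$ along an adaptively chosen orthonormal sequence of matrices. The projector onto their span is

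$$\mathcal P(X)=X-(I-P_1)X(I-P_2).$$

Orthogonal components of an isotropic Gaussian are independent. Induction on the observations gives (a). It also shows that the likelihood of $(U,V)$ is proportional to

$$\exp\Big(-\frac n2\big\|\mathcal P(A)-\sqrt\lambda\,\mathcal P(UV^*)\big\|_{\mathrm F}^2\Big).$$

The matrix $\mathcal P(A)$ has column space in $\mathcal L$ and row space in $\mathcal R$. The isometry $X\mapsto O_1XO_2^*$ therefore fixes $\mathcal P(A)$, and it commutes with $\mathcal P$. Both the likelihood and the Haar prior are invariant, which proves (b). ∎
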